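\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[A short proof for an inverse problem in mean field games]
{A short proof of the Liu--Zhang uniqueness theorem for an inverse
boundary problem in mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Zhang showed that the running cost of a monotone mean field game
with quadratic Hamiltonian is determined in a subdomain by the space-time
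boundary data of that subdomain. The running cost is local, time
independent and holomorphic in the density, and at the uniform density it
vanishes and has positive derivative. We give a short, self-contained proof
of this theorem. It rests on an explicit formula for the derivative of the
cost with respect to the density, obtained by testing the difference of two
solutions against a heat kernel and bounding the errors by the Lasry--Lions
energy. Of the forward problem we assume only that the measured solutions
exist and are classical. High-order linearization, Carleman estimates and
complex geometric optics solutions are not needed. Only the initial value
function on the subdomain is used, and the terminal cost may be any unknown
monotone one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem setup and background}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by
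Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a large
population of identical agents. An equilibrium consists of the value
function $u$ of a typical agent and the density $m$ of the population. Let
$\Omega'\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain, let $T>0$, and
put $Q'=\overline{\Omega'}\times[0,T]$ and $\Sigma'=\p\Omega'\times[0,T]$.
For agents reflected at $\p\Omega'$, the MFG system is
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,m(x,t)) &\text{in }Q',\\
\p_tm-\Delta m-\dv(m\nabla u)=0 &\text{in }Q',\\
\p_\nu u=\p_\nu m=0 &\text{on }\Sigma',\\
u(x,T)=G(x,m(\cdot,T)),\quad m(x,0)=m_0(x) &\text{in }\Omega'.
\end{cases}
\end{equation}
Here $F=F(x,z)$ is the running cost, $G$ is the terminal cost, and $m_0$ is
a probability density.

Let $\Omega\subset\Omega'$ be a closed subdomain, so that $\Omega$ is the
closure of its interior $\Omega^\circ$, and let $Q=\Omega\times[0,T]$. Liu
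and Zhang \cite{LZ} introduced the measurement map
\begin{equation}\label{data}
\mathcal N_F(m_0)=(u,m)|_{\p Q}.
\end{equation}
Their main result \cite[Theorem 2.1]{LZ} states that $\mathcal N_F$
determines $F$ in $\Omega\times\R$, for monotone costs in certain admissible
classes; see Section~\ref{sec:prelim}. The purpose of this paper is to give
an elementary proof of that result.

\subsection{Technical developments and discussion}

The proof in \cite{LZ} begins by showing that the solution depends
holomorphically on $m_0$, and then linearizes \eqref{mfg} to all orders at
the uniform density. Complex geometric optics (CGO) solutions of the coupled
linear systems are built from Carleman estimates, the Hahn--Banach theorem
and a contraction argument, and are approximated by H\"older solutions. The
Taylor coefficients of $F$ are finally recovered by induction.

Shorter arguments are known for related problems with more restricted costs.
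In \cite{LZ24}, Neumann eigenfunctions replace the CGO solutions when $G$
and the first Taylor coefficient of $F$ are constants and the whole domain
is observed. Ren, Soedjak, Wang and Zhai \cite{RSWZ} treat costs that do not
depend on $x$. If the total mass may vary, one can linearize at the zero
density, as in \cite{LMZ,LZ23}, where $u(\cdot,0)$ already serves as data.
All these works use high-order linearization. Surveys of the subject are
given in \cite{LLZ,Ren}. We do not know of an earlier, different proof of
the theorem of \cite{LZ} in its full generality.

Our starting point is that $F$ does not depend on time. It is therefore
enough to find it on the face $\Omega\times\{0\}$ of $\p Q$, where $m$ is
prescribed and $u$ is measured. This is a problem of \emph{boundary}
determination, which can be solved locally. To see what to expect, perturb
$m_0$ near $x_0$ by a small wave $f$ of large frequency $\xi$. The wave
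decays like $e^{-|\xi|^2t}$, so it should change $u(\cdot,0)$ by about
\[
qf\int_0^\infty e^{-2|\xi|^2t}\,dt=\frac{q}{2|\xi|^2}\,f,
\qquad q=F_z(x_0,m_0(x_0)).
\]
Theorem~\ref{thm:formula} is a precise version of this, with the Laplacian
of a narrow Gaussian as the wave. Such a perturbation has mean zero, so it
respects the probability constraint. Varying the number $m_0(x_0)$ then
gives $F_z(x_0,\cdot)$ on an interval, and no induction is needed. The proof
consists of two integrations by parts. Their error terms are bounded by the
Lasry--Lions energy, which in turn is bounded by the very quantity being
measured. For this reason we never need to know that the solution depends
differentiably, or even continuously, on $m_0$.

Three ideas are borrowed. The energy identity is the one behind the
uniqueness theorem of Lasry and Lions \cite{LL}; its linearized form is also
used in \cite{LZ}. Recovering a nonlinearity from its first derivative along
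varying background solutions goes back to Isakov \cite{Isa}; see also
\cite{JNS}. Reading off a coefficient at a boundary point from concentrated
or singular solutions is the method of Kohn and Vogelius \cite{KV} and of
Alessandrini \cite{Ale} for the conductivity equation. No theorem from these
papers is assumed below.

Section~\ref{sec:prelim} states the results, and Section~\ref{sec:forward}
proves the standard facts about \eqref{mfg} that we need.
Section~\ref{sec:est} gives the pointwise estimates and the probing modes,
which are combined in Section~\ref{sec:proof}.

\section{Preliminaries and statement of main results}\label{sec:prelim}

\subsection{Notation and basic setting}

As in \cite{LZ}, we take $|\Omega'|=1$ and fix $\alpha\in(0,1)$. Let
\[
\mathcal O=\Big\{\mu\in C(\overline{\Omega'}):\ \mu\ge0,\
\int_{\Omega'}\mu\,dx=1\Big\}.
\]
A \emph{solution} of \eqref{mfg} always means a classical one with
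$m_0\in\mathcal O$. That is, $u$ and $m$ are continuous on $Q'$ together
with one derivative in $t$ and two in $x$. This includes the class
$C^{2+\alpha,1+\alpha/2}(Q')$ used in \cite{LZ}. The terminal cost may be
local or nonlocal: it is any rule that assigns a function
$G(\cdot,\mu)\in L^1(\Omega')$ to each $\mu\in\mathcal O$. For the running
cost, $F(x,\mu)$ means $F(x,\mu(x))$.

\subsection{Monotonicity and admissible class}

The following are Assumption 2.4(I) and Definition 2.5 of \cite{LZ}, the
former being required only for continuous densities.

\begin{defi}
A running or terminal cost $U$ is \emph{monotone} if
\begin{equation}\label{mono}
\int_{\Omega'}\big(U(x,\mu_1)-U(x,\mu_2)\big)(\mu_1-\mu_2)\,dx\ge0
\qquad\text{for all }\mu_1,\mu_2\in\mathcal O.
\end{equation}
\end{defi}

\begin{defi}
The class $\mathcal A$ consists of the functions
$F:\R^n\times\mathbb C\to\mathbb C$, real for real $z$, such that
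\begin{enumerate}
\item[(i)] $z\mapsto F(\cdot,z)$ is holomorphic from $\mathbb C$ to
$C^\alpha(\R^n)$;
\item[(ii)] $F(\cdot,1)=0$;
\item[(iii)] $F_z(\cdot,1)$ is bounded below by a positive constant.
\end{enumerate}
\end{defi}

By (i), $F$ and all its $z$-derivatives are jointly continuous in $(x,z)$.

\subsection{Main unique identifiability result}

We use only small perturbations of the uniform density inside $\Omega$. For
$\delta>0$, let
\[
\mathcal H_\delta=\big\{m_0\in\mathcal O:\ m_0-1\in C_c^\infty(\Omega^\circ),\
\|m_0-1\|_{C^{2+\alpha}(\overline{\Omega'})}<\delta\big\}.
\]

\begin{thm}\label{thm:main}
For $j=1,2$, let $F_j\in\mathcal A$, and let $F_j$ and $G_j$ be monotone.
Suppose that, for some $\delta>0$ and every $m_0\in\mathcal H_\delta$, the
systems \eqref{mfg} with costs $(F_j,G_j)$ have solutions $(u_j,m_j)$ such
that
\[
u_1(\cdot,0)=u_2(\cdot,0)\quad\text{in }\Omega.
\]
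Then $F_1=F_2$ in $\Omega\times\R$.
\end{thm}

\begin{rmk}
Theorem~\ref{thm:main} contains \cite[Theorem 2.1]{LZ}. There $G_1=G_2$, and
$\mathcal N_{F_1}(m_0)=\mathcal N_{F_2}(m_0)$ is assumed for every
probability density $m_0$ of class $C^{2+\alpha}$, hence for every
$m_0\in\mathcal H_\delta$. This equality presupposes the solutions that
define its two sides, and by \eqref{data} it includes
$u_1(\cdot,0)=u_2(\cdot,0)$ in $\Omega$. The other hypotheses of \cite{LZ}
are not used, namely Assumption 2.4(II)--(III), the condition
$G\in\mathcal B$ and the smoothness of $\p\Omega$. Solvability of
\eqref{mfg} is a separate question, which we do not address.
\end{rmk}

The theorem follows from a reconstruction formula. Let
\[
K(x,t)=c_n\,t^{-n/2}e^{-|x|^2/(4t)}\qquad(t>0)
\]
be the heat kernel, with $c_n>0$ chosen so that
$\int_{\R^n}|\nabla K(x,1)|^2\,dx=2$.

\begin{thm}\label{thm:formula}
Let $F$ and $G$ be monotone, with $F$, $F_z$, $F_{zz}$ continuous on
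$\overline{\Omega'}\times\R$. Let $(u,m)$ be a solution of \eqref{mfg}, and
let $D\subset\Omega'$ be a closed ball, centred at $x_0$, on which
$m_0(x)>0$ and $F_z(x,m_0(x))>0$. Fix $\chi\in C_c^\infty(D^\circ)$ equal to
$1$ near $x_0$, and set
\[
\phi_s(x)=s^{(n+2)/4}\chi(x)K(x-x_0,s),\qquad \eps_s=e^{-1/s}.
\]
If, for all small $s>0$, $(u_s,m_s)$ is a solution with the same costs and
with initial density $m_0+\eps_s\Delta\phi_s$, then
\begin{equation}\label{formula}
F_z(x_0,m_0(x_0))=\lim_{s\to0}\frac1{\eps_s}
\int_D\big(u_s(x,0)-u(x,0)\big)\Delta\phi_s(x)\,dx.
\end{equation}
\end{thm}

The perturbation $\eps_s\Delta\phi_s$ is supported in $D$, has mean zero,
and tends to zero uniformly with all its derivatives. In particular
$m_0+\eps_s\Delta\phi_s\in\mathcal O$ for small $s$.

\section{Auxiliary results on the forward problem}\label{sec:forward}

In this section and the next, $F$ and $G$ are as in
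Theorem~\ref{thm:formula}.

\begin{lem}\label{lem:basic}
For each $x\in\Omega'$, the function $F(x,\cdot)$ is nondecreasing on
$[0,\infty)$. Every solution satisfies $m(\cdot,t)\in\mathcal O$ for
$0\le t\le T$.
\end{lem}

\begin{proof}
Given $z>0$, choose $\mu\in\mathcal O$ equal to $z$ on a small ball about
$x$, and a smooth $\varphi\not\equiv0$ of mean zero supported in that ball.
Apply \eqref{mono} to $\mu+\sigma\varphi$ and $\mu$, divide by $\sigma^2$
and let $\sigma\to0$. This gives $\int F_z(y,z)\varphi(y)^2\,dy\ge0$. As the
ball can be arbitrarily small, $F_z(x,z)\ge0$.

Integrating the equation for $m$ shows that mass is conserved. Multiplying
it by $m_-=\min(m,0)$ gives
\[
\frac12\frac{d}{dt}\int_{\Omega'}m_-^2
=-\int_{\Omega'}\big(|\nabla m_-|^2+m_-\nabla u\cdot\nabla m_-\big)
\le\frac14\|\nabla u\|_\infty^2\int_{\Omega'}m_-^2,
\]
so $m_-=0$ by Gronwall's inequality.
\end{proof}

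For two solutions $(u,m)$ and $(\tilde u,\tilde m)$ with the same costs,
write
\[
v=\tilde u-u,\qquad \rho=\tilde m-m,\qquad P=F(x,\tilde m)-F(x,m).
\]
Subtracting the equations gives
\begin{equation}\label{diff}
\begin{cases}
-\p_tv-\Delta v=P-\nabla u\cdot\nabla v-\frac12|\nabla v|^2,\\
\p_t\rho-\Delta\rho=\dv(\rho\nabla u+\tilde m\nabla v).
\end{cases}
\end{equation}
The Lasry--Lions energy density is
\[
E=P\rho+\tfrac12(m+\tilde m)|\nabla v|^2.
\]
Both of its terms are nonnegative by Lemma~\ref{lem:basic}.

\begin{lem}[Lasry--Lions]\label{lem:LL}
We have
$\displaystyle\int_{Q'}E\,dx\,dt\le\int_{\Omega'}v(x,0)\rho(x,0)\,dx$.
\end{lem}

\begin{proof}
By \eqref{diff}, Green's formula and the Neumann conditions,
\[
-\frac{d}{dt}\int_{\Omega'}v\rho
=\int_{\Omega'}\Big[\rho\big(P-\nabla u\cdot\nabla v-\tfrac12|\nabla v|^2\big)
+\nabla v\cdot(\rho\nabla u+\tilde m\nabla v)\Big]=\int_{\Omega'}E.
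\]
Integrate over $[0,T]$. The term $\int_{\Omega'}v(x,T)\rho(x,T)\,dx$ is
nonnegative because $G$ is monotone.
\end{proof}

\section{A-priori estimates and probing modes}\label{sec:est}

Fix $(u,m)$, $D$, $x_0$ and $\chi$ as in Theorem~\ref{thm:formula}. By
continuity and compactness, there are $\tau\in(0,T)$ and $c>0$ such that
\begin{equation}\label{lower}
m\ge c\quad\text{and}\quad F_z(x,m+y)\ge c
\qquad\text{on }Z:=D\times[0,\tau],\text{ for all }|y|\le c.
\end{equation}
We freeze the coefficients at $(x_0,0)$ by setting
\begin{gather*}
q=F_z(x_0,m_0(x_0)),\qquad b=\nabla u(x_0,0),\qquad L=\p_t-b\cdot\nabla,\\
\omega=|F_z(x,m)-q|+|\nabla u-b|.
\end{gather*}
The function $\omega$ is continuous on $Z$ and vanishes at $(x_0,0)$.
Constants $C$ may depend on these fixed objects and on $F$, but never on the
second solution $(\tilde u,\tilde m)$ or on $s$.

\subsection{A-priori estimates}

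The system \eqref{diff} can be written as
\begin{equation}\label{frozen}
-Lv-\Delta v=q\rho+R,\qquad L\rho-\Delta\rho=\dv J,
\end{equation}
where
\[
R=P-q\rho-(\nabla u-b)\cdot\nabla v-\tfrac12|\nabla v|^2,\qquad
J=\rho(\nabla u-b)+\tilde m\nabla v.
\]

\begin{lem}\label{lem:point}
At every point of $Z$,
\[
|R|\le C\big(\omega\sqrt E+E\big),\qquad
|\rho|+|\nabla v|+|J|\le C\big(\sqrt E+E\big).
\]
\end{lem}

\begin{proof}
Where $|\rho|\le c$, \eqref{lower} gives $E\ge P\rho\ge c\rho^2$, and
Taylor's formula gives $|P-F_z(x,m)\rho|\le C\rho^2$. Where $|\rho|>c$, one
of the points $m\pm c$ lies between $m$ and $\tilde m$. Then $|P|\ge c^2$ by
\eqref{lower} and Lemma~\ref{lem:basic}, so that
$E\ge|P||\rho|\ge\max(c|P|,c^2|\rho|)$. In both cases,
\[
|P-F_z(x,m)\rho|\le CE,\qquad |\rho|\le C(\sqrt E+E).
\]
In particular $\tilde m=m+\rho\le C(1+E)$. The second term of $E$ now gives
\[
|\nabla v|^2\le 2E/c,\qquad
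(\tilde m|\nabla v|)^2\le2\tilde mE\le C(E+E^2).
\]
Insert these four bounds into the definitions of $R$ and $J$.
\end{proof}

\subsection{Construction of the probing modes}

Fix a smooth function $\beta(t)$ equal to $1$ near $0$ and to $0$ near
$\tau$. For $0<s\le1$, define on $Z$
\[
K_s(x,t)=s^{(n+2)/4}K(x-x_0+tb,\,t+s),\qquad
\theta_s=\chi\beta K_s,\qquad r_s=(L-\Delta)\theta_s.
\]
Then $(L-\Delta)K_s=0$ and $\theta_s(\cdot,0)=\phi_s$. Also, $\theta_s$
vanishes near the top and the lateral boundary of $Z$.

\begin{lem}\label{lem:probe}
Let $W_s=\omega|\Delta\theta_s|+|\nabla\theta_s|+|r_s|+|\nabla r_s|$. As
$s\to0$,
\[
\|W_s\|_{L^2(Z)}\to0,\qquad \|\nabla\phi_s\|_{L^2(D)}^2\to2,\qquad
\eps_s\|\theta_s\|_{C^3(Z)}\to0.
\]
\end{lem}

\begin{proof}
Extended by zero to $t\le0$, the kernel $K$ is smooth away from the origin.
Because of the factor $s^{(n+2)/4}$, it follows that $K_s\to0$ with all
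derivatives, uniformly on the complement in $Z$ of any neighbourhood of
$(x_0,0)$. Hence $\theta_s-K_s\to0$ in $C^3(Z)$, and so $r_s\to0$ in
$C^1(Z)$.

By scaling, the squared $L^2(\R^n)$ norm of a spatial derivative of
$K_s(\cdot,t)$ of order $k$ is a constant times $s^{n/2+1}(t+s)^{-n/2-k}$.
Integrating in $t$ gives
\[
\|\nabla K_s\|_{L^2(Z)}^2\le Cs,\qquad \|\Delta K_s\|_{L^2(Z)}^2\le C.
\]
Since $\omega$ is small near $(x_0,0)$ and $\Delta K_s\to0$ uniformly away
from that point, $\omega\Delta K_s\to0$ in $L^2(Z)$. This proves the first
limit. The second follows from
\[
\int_D|\nabla K_s(x,0)|^2\,dx
=\int_{(D-x_0)/\sqrt s}|\nabla K(y,1)|^2\,dy\to2.
\]
The third holds because $\|\theta_s\|_{C^3(Z)}$ grows at most like a power
of $1/s$.
\end{proof}

\section{Proofs of Theorems \ref{thm:formula} and \ref{thm:main}}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Take $(\tilde u,\tilde m)=(u_s,m_s)$ and drop the subscript $s$. We must
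show that
\[
X:=\frac1\eps\int_Dv(x,0)\Delta\phi\,dx
\]
tends to $q$. Since $\rho(\cdot,0)=\eps\Delta\phi$, Lemma~\ref{lem:LL} gives
\begin{equation}\label{energy}
0\le\int_ZE\le\eps^2X.
\end{equation}

Multiply the first equation of \eqref{frozen} by $\Delta\theta$ and the
second by $\theta$, and integrate by parts over $Z$. Using
$(L-\Delta)\Delta\theta=\Delta r$ in the first and
$(L+\Delta)\theta=2\Delta\theta+r$ in the second, we obtain
\begin{align*}
\eps X&=\int_Z\big(q\rho\,\Delta\theta+R\,\Delta\theta
+\nabla v\cdot\nabla r\big),\\
\eps\|\nabla\phi\|_{L^2(D)}^2&=\int_Z\big(2\rho\,\Delta\theta+\rho r
-J\cdot\nabla\theta\big).
\end{align*}
Subtract $q/2$ times the second identity from the first. The terms
containing $\rho\,\Delta\theta$ cancel. By Lemma~\ref{lem:point}, the
Cauchy--Schwarz inequality and \eqref{energy},
\begin{align*}
\Big|X-\frac q2\|\nabla\phi\|_{L^2(D)}^2\Big|
&\le\frac C\eps\int_Z\Big(W\sqrt E+\|\theta\|_{C^3(Z)}E\Big)\\
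&\le C\|W\|_{L^2(Z)}\sqrt X+C\eps\|\theta\|_{C^3(Z)}X.
\end{align*}
By Lemma~\ref{lem:probe}, this yields $|X-q|\le o(1)(1+X)$ as $s\to0$. Hence
$X$ stays bounded, and therefore $X\to q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_0\in\Omega^\circ$, and choose $\varphi\in C_c^\infty(\Omega^\circ)$
of mean zero with $\varphi(x_0)=1$. For real $z$ close to $1$, the density
$m_0=1+(z-1)\varphi$ is positive and belongs to $\mathcal H_\delta$, and
$\p_zF_j(x_0,z)>0$ for $j=1,2$ by (iii). Fix such a $z$, and note that
$m_0(x_0)=z$.

A small closed ball $D\subset\Omega^\circ$ about $x_0$ satisfies the
conditions of Theorem~\ref{thm:formula} for both pairs of costs. Use the
same $\chi$ for both. The densities $m_0+\eps_s\Delta\phi_s$ do not depend
on $j$, and they belong to $\mathcal H_\delta$ for small $s$. By hypothesis,
the right-hand side of \eqref{formula} is therefore the same for $j=1$ and
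$j=2$. Thus
\[
\p_zF_1(x_0,z)=\p_zF_2(x_0,z)\qquad\text{for all real }z\text{ near }1.
\]
The functions $F_j(x_0,\cdot)$ are entire and vanish at $1$, so they
coincide. This holds for every $x_0\in\Omega^\circ$, and by continuity for
every $x_0\in\Omega$.
\end{proof}

\begin{rmk}
Beyond the continuity of $F$, $F_z$ and $F_{zz}$, holomorphy was used only
in the last step, to pass from $z$ near $1$ to all $z$. On the other hand,
it is essential for this method that $F$ does not depend on $t$, as in
\cite[Theorem 2.1]{LZ}, because the probing modes concentrate at $t=0$.
\end{rmk}

\end{document}
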